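# DIMENSION-FREE CONVERGENCE RATES FOR THE MULTISCENARIO APPROACH TO WORST-CASE SHAPE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caubet, Dambrine, Gargantini, and Maynadier proved, without a rate, that a worst-case constraint in elastic shape optimization can be approximated by finitely many load scenarios when the loads range over a finite-dimensional convex set. We prove rates that hold for bounded load sets of any dimension, convex or not.

Suppose first that the admissible shapes in $\mathbb R^d$ satisfy a uniform Korn inequality and share a layer of material along the loaded boundary. Consider an integral constraint whose integrand is locally Lipschitz with quadratic growth, or with higher growth under a uniform integrability assumption. Then $\exp(C\log^{d+1}(1/\delta))$ scenarios reproduce the worst case within $\delta$, and the exchange algorithm stops within as many steps. For $d\ge3$ no general bound polynomial in $1/\delta$ exists.

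For the compliance, without body forces and with a strictly feasible design domain, both geometric assumptions can be dropped. There are $N$ scenarios such that every shape withstanding them becomes feasible after the addition of a volume $(\log N)^{-1/(d-1)+o(1)}$. In classes stable under addition of material, the optimal volume converges at this rate. If the loaded boundary has a flat piece, the exponent is optimal over such classes and load sets.

**Key words.** shape optimization, worst-case optimization, load scenarios, metric entropy, homogenization

**MSC codes.** 49Q10, 74P05, 90C34, 41A46

## 1. Introduction.

A structure that must withstand every load in an uncertainty set is usually designed against a finite list of load cases. This work asks how long the list has to be. If the list is obtained by approximating the uncertainty set itself, its length grows exponentially with the number of uncertain parameters. We show that elasticity yields bounds in which this number does not appear.

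**Problem statement.** Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\Gamma_D,\Gamma_N$ be disjoint, nonempty, relatively open subsets of $\partial D$. A *shape* is a Lipschitz domain $\Omega\subset D$ with $\Gamma_D\cup\Gamma_N\subset\partial\Omega$. We write $X=H^1_{\Gamma_D}(D)^d$. Every field of $H^1_{\Gamma_D}(\Omega)^d$ extends to a field of $X$ with the same trace on $\Gamma_N$.

Let $A$ be a constant, symmetric, positive definite Hooke tensor and $e(u)$ the linearized strain. Set
$$|\xi|_A^2=A\xi:\xi,\qquad a_E(u,\varphi)=\int_E Ae(u):e(\varphi).$$
Given $f\in L^2(D)^d$ and $g\in L^2(\Gamma_N)^d$, the displacement $u_{\Omega,g}\in H^1_{\Gamma_D}(\Omega)^d$ solves
$$a_\Omega(u_{\Omega,g},\varphi)=\int_\Omega f\cdot\varphi+\int_{\Gamma_N}g\cdot\varphi\qquad\text{for all }\varphi\in X.\tag{1.1}$$
We denote by $v_g\in X$ the solution for $\Omega=D$ and $f=0$. Loads are measured in the energy norm $\|g\|=a_D(v_g,v_g)^{1/2}\le C\|g\|_{L^2(\Gamma_N)}$.

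For a nonempty class $\mathcal S_{\rm adm}$ of shapes, a nonempty set $\mathcal G$ of loads, and a constraint function $h$, the worst-case problem is
$$V(\mathcal G,\tau)=\inf\Big\{|\Omega|:\ \Omega\in\mathcal S_{\rm adm},\ \sup_{g\in\mathcal G}h(g,\Omega)\le\tau\Big\}.\tag{1.2}$$
The multiscenario approach replaces $\mathcal G$ by a finite nonempty set $S$.

**State of the art.** The closest result is [8, Theorem 2.7]. There $\mathcal G$ is compact, convex, and finite-dimensional, $h$ is convex in $g$, and the shapes satisfy a uniform cone condition. For increasing sets that exhaust $\mathcal G$, the minimizers converge along subsequences to solutions of (1.2). No rate is given. The authors point out two drawbacks: the approximate solutions may violate the constraint, and approximating a smooth $n$-dimensional set within $\delta$ takes about $\delta^{-(n-1)/2}$ vertices.

For finite-dimensional semi-infinite programs, Still [18] obtained rates in terms of the mesh size, under regularity conditions at the minimizer. The exchange algorithm [5] selects the scenarios adaptively. Its iteration bound in [15] is exponential in the number of design variables, and Kočvara [13] applies such a strategy to topology optimization. For the compliance and ellipsoidal load sets, the worst case can also be treated by semidefinite or eigenvalue formulations [4, 9]. We know of no earlier quantitative bound on the number of scenarios in (1.2) that is independent of the dimension of $\mathcal G$.

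Two of our tools are borrowed. The iteration of Caccioppoli's inequality is due to Bebendorf and Hackbusch [3] and Babuška and Lipton [2]; see [11] for recent sharper estimates for scalar equations. Entropy bounds of this kind underlie the instability results of Mandache [14] and of Koch, Rüland, and Salo [12]. The second tool is the stiffness of thin-walled microstructures, which is classical in homogenization [1, 6, 16]. We prove the versions that we need.

**Contribution and organization of the paper.** Section 2 treats general constraints. Proposition 2.1 contains [8, Theorem 2.7] and adds a rate at almost every threshold. The main result, Theorem 2.4, assumes a uniform Korn inequality, a growth condition on the constraint, and a fixed layer of material along $\Gamma_N$. The layer is not assumed in [8]. The theorem gives the error
$$C\exp\big(-c(\log N)^{1/(d+1)}\big)$$
in the constraint with $N$ scenarios, without any convexity and in any dimension of $\mathcal G$. Corollary 2.5 transfers the bound to the exchange algorithm.

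Section 3 treats the compliance with $f=0$, assuming that $D$ is strictly feasible. Theorem 3.2 needs neither the layer nor any uniform regularity of the shapes. It restores exact feasibility at a controlled cost in volume. For classes stable under addition of material, it bounds the error in $V$ at every such threshold.

Section 4 constructs examples showing three things: the exponent in Theorem 3.2(c) is optimal, the layer cannot be removed from Theorem 2.4, and for $d\ge3$ the bound of Theorem 2.4 cannot be made polynomial.

## 2. A multiscenario approach independent of the dimension.

The scenarios will not approximate $\mathcal G$. The idea is that a load and a shape interact only across the layer that separates them, and few modes cross this layer.

### 2.1. The defect of a set of scenarios and the entropy of equilibria.

For $S\subset\mathcal G$, define the *defect*
$$\operatorname{def}(S)=\sup_{\Omega\in\mathcal S_{\rm adm}}\Big(\sup_{g\in\mathcal G}h(g,\Omega)-\sup_{g\in S}h(g,\Omega)\Big).$$
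The following elementary statement holds for any family of sets of finite volume and any real function $h$ such that $\sup_{\mathcal G}h(\cdot,\Omega)$ is finite for each $\Omega$.

**PROPOSITION 2.1.**

(a) *If $\operatorname{def}(S)\le\delta$, then $V(\mathcal G,\tau+\delta)\le V(S,\tau)\le V(\mathcal G,\tau)$.*

(b) *For almost every $\tau$ with $V(\mathcal G,\tau)<\infty$, there is $C_\tau$, independent of $S$, such that $0\le V(\mathcal G,\tau)-V(S,\tau)\le C_\tau\operatorname{def}(S)$.*

(c) *Let $\mathcal S_{\rm adm}$ be a compact metric space on which the volume and each $h(g,\cdot)$ are continuous. Let $V(\mathcal G,\tau)<\infty$ and $\operatorname{def}(S_k)\to0$. Then any sequence of minimizers $\Omega_k$ for $S_k$ has cluster points, and all of them solve* (1.2).

*Proof.* Part (a) follows from the inclusions between the feasible sets. The function $V(\mathcal G,\cdot)$ is nonnegative and nonincreasing. At each point of differentiability, the quotient $(V(\mathcal G,\tau)-V(\mathcal G,\tau+s))/s$ is therefore bounded for $s>0$, which gives (b). For (c), pass to the limit in $h(g,\Omega_k)\le\tau+\operatorname{def}(S_k)$ and $|\Omega_k|\le V(\mathcal G,\tau)$. ∎

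In the setting of [8], $h(\cdot,\Omega)$ is convex on a finite-dimensional space, and $h(g,\cdot)$ is continuous on a compact class. Hence $h$ is Lipschitz on $\mathcal G$, uniformly in $\Omega$, and $\operatorname{def}(S)\le C\,\mathrm d_{\rm H}(\mathcal G,\operatorname{conv}S)$. Part (c) then gives [8, Theorem 2.7].

Let $r(x)=\operatorname{dist}(x,\Gamma_N)$. Sets such as $\{r\le t\}$ are understood as subsets of $D$. Since $D$ is Lipschitz, there is $\Lambda$ such that
$$|\{r\le t\}|\le\Lambda t\qquad\text{for all }t>0.\tag{2.1}$$
For $\rho\in(0,1]$ we introduce two closed subspaces of $X$ and two regions:
$$Z^+_\rho=\{u\in X:\ a_D(u,\varphi)=0\text{ for all }\varphi\in X\text{ vanishing on }\{r\le\rho\}\},\qquad E_\rho^+=\{r\ge2\rho\},$$
$$Z^-_\rho=\{u\in X:\ a_D(u,\varphi)=0\text{ for all }\varphi\in X\text{ vanishing on }\{r\ge2\rho\}\},\qquad E_\rho^-=\{r\le\rho\}.$$
Note that $v_g\in Z^+_\rho$ for every $g$ and $\rho$.

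**LEMMA 2.2.** *Let $\rho\in(0,1]$ and $\beta\in(0,1/2]$. The $H^1(D)$ unit ball of $Z^\pm_\rho$ can be partitioned into at most*
$$\exp\big(C\rho^{1-d}\log^{d+1}(1/\beta)\big)$$
*sets of diameter at most $\beta$ in $H^1(E^\pm_\rho)$. The constant depends only on $D,\Gamma_D,\Gamma_N,A$.*

*Proof.* Put $\psi=2\rho-r$ in the case $+$ and $\psi=r-\rho$ in the case $-$. Then $\psi$ is 1-Lipschitz, $E^\pm_\rho=\{\psi\le0\}$, and the test functions are those vanishing on $\{\psi\ge\rho\}$. Let $m=\lceil\log_2(4/\beta)\rceil$ and $s=\rho/(2m)$. Define
$$E_i=\{\psi\le2is\},\qquad \Sigma_i=\{2is\le\psi\le(2i+1)s\},\qquad \zeta_i=\min\{1,(2i+1-\psi/s)_+\}.$$
For $u\in Z^\pm_\rho$ and $0\le i<m$, the field $\zeta_i^2u$ is a test function. With $\odot$ the symmetrized tensor product,
$$0=a_D(u,\zeta_i^2u)=\int_D|e(\zeta_iu)|_A^2-\int_D|u\odot\nabla\zeta_i|_A^2 .$$
Korn's inequality in $X$ gives
$$\|u\|_{H^1(E_i)}\le\|\zeta_iu\|_{H^1(D)}\le Cs^{-1}\|u\|_{L^2(\Sigma_i)}.\tag{2.2}$$

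The domain $D$ is a finite union of bi-Lipschitz images of cubes. Subdividing these cubes, for any $\ell\le1$ we cover $D$, up to a null set, by cells with bounded overlap. Each cell has diameter at most $\ell$, measure at least $c\ell^d$, and Poincaré–Wirtinger constant at most $C\ell$.

Take $\ell=\varepsilon s$ with $\varepsilon\in(0,1)$. The cells that meet $\{0\le\psi\le\rho\}$ lie in $\{r\le3\rho\}$. By (2.1), there are at most $C\varepsilon^{-d}\rho^{1-d}m^d$ of them. Let $Z_0\subset Z_\rho^\pm$ consist of the fields with zero mean on each of these cells. A cell that meets $\Sigma_i$ lies in $E_{i+1}$, so (2.2) yields
$$\|u\|_{H^1(E_i)}\le C\varepsilon\|u\|_{H^1(E_{i+1})}\qquad\text{for }u\in Z_0.$$
Fix $\varepsilon$ so that $C\varepsilon\le1/2$. Iterating, we get $\|u\|_{H^1(E_0)}\le(\beta/4)\|u\|_{H^1(D)}$ on $Z_0$.

The orthogonal complement of $Z_0$ in $Z^\pm_\rho$ has dimension $M\le C\rho^{1-d}m^d$. Its unit ball is covered by $(1+8/\beta)^M$ balls of radius $\beta/4$. Grouping the fields according to a ball that contains their projection gives the partition. ∎

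### 2.2. Main theoretical results.

We consider constraints of the form
$$h(g,\Omega)=\int_\Omega j\big(x,u_{\Omega,g},\nabla u_{\Omega,g}\big)\,dx$$
and make the following assumptions.

**(A1)** There is $R\in(0,1]$ such that every $\Omega\in\mathcal S_{\rm adm}$ contains $\{r<R\}$.

**(A2)** There is $K$ such that $\|u\|^2_{H^1(\Omega)}\le Ka_\Omega(u,u)$ for all $\Omega\in\mathcal S_{\rm adm}$ and $u\in H^1_{\Gamma_D}(\Omega)^d$.

**(A3)** The integrand $j(x,z)$ is measurable in $x$, $j(\cdot,0)$ is integrable, and for some $p\ge2$,
$$|j(x,z)-j(x,z')|\le L(1+|z|+|z'|)^{p-1}|z-z'|.$$
If $p>2$, we also assume that $\|u_{\Omega,g}\|_{W^{1,q}(\Omega)}\le K$ for some $q>p$ and all $(g,\Omega)\in\mathcal G\times\mathcal S_{\rm adm}$.

**(A4)** $\sup_{g\in\mathcal G}\|g\|\le B$.

Assumption (A1) is the common practice of freezing the material near the loaded surface, and (A2) takes the place of the cone condition. The case $p=2$ covers the compliance and the squared $L^2$ norm of the von Mises stress. The $L^6$ norm used in [8] is covered, through its sixth power, only under the additional bound in (A3).

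In the rest of this section, constants depend only on $D,\Gamma_D,\Gamma_N,A,f,j,p,q,R,K,B$, unless indicated otherwise.

**LEMMA 2.3.** *Assume* (A1)–(A4), *and let $\delta\in(0,1/2]$. Then $h$ is bounded by a constant. Moreover, $\mathcal G\times\mathcal S_{\rm adm}$ can be partitioned into at most $\exp(C\log^{d+1}(1/\delta))$ classes such that, whenever $(g,\Omega)$ and $(g',\Omega')$ are in the same class,*
$$\big|h(g,\Omega)-h(g',\Omega)-h(g,\Omega')+h(g',\Omega')\big|\le\delta.\tag{2.3}$$

*Proof.* Let $\rho=R/4$, and let $\zeta$ be a Lipschitz function equal to $1$ on $\{r\le2\rho\}$ and to $0$ on $\{r\ge3\rho\}$. Set $w_{\Omega,g}=u_{\Omega,g}-v_g$ on $\Omega$. By (A1), every $\varphi\in X$ satisfies
$$\int_{\Gamma_N}g\cdot\varphi=a_D(v_g,\zeta\varphi)=a_\Omega(v_g,\zeta\varphi).$$
Thus (1.1) becomes
$$a_\Omega(w_{\Omega,g},\varphi)=\int_\Omega f\cdot\varphi-a_\Omega\big(v_g,(1-\zeta)\varphi\big).\tag{2.4}$$
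By (A2) and (A4), it follows that
$$\|w_{\Omega,g}\|_{H^1(\Omega)}\le C,\qquad \|w_{\Omega,g}-w_{\Omega,g'}\|_{H^1(\Omega)}\le C\|v_g-v_{g'}\|_{H^1(\{r\ge\rho\})}.\tag{2.5}$$
In particular the states are bounded in $H^1$, and $h$ is bounded by (A3).

Extended by zero, the fields $\zeta w_{\Omega,g}$ are bounded in $X$. If $\varphi$ vanishes on $\{r\ge2\rho\}$, then (2.4) gives $a_D(\zeta w_{\Omega,g},\varphi)=\int_Df\cdot\varphi$. These fields therefore lie in a single translate of $Z^-_\rho$. The fields $v_g$ form a bounded subset of $Z^+_{\rho/2}$.

Applying Lemma 2.2 to both families, we partition $\mathcal G\times\mathcal S_{\rm adm}$ into at most $\exp(C\log^{d+1}(1/\beta))$ classes on which
$$\|v_g-v_{g'}\|_{H^1(\{r\ge\rho\})}\le\beta,\qquad\|w_{\Omega,g}-w_{\Omega',g'}\|_{H^1(\{r\le\rho\})}\le\beta.\tag{2.6}$$

Take two pairs in one class. Far from $\Gamma_N$, exchanging the loads has little effect: by (2.5) and (2.6),
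$$\|u_{\Omega,g}-u_{\Omega,g'}\|_{H^1(\Omega\cap\{r>\rho\})}+\|u_{\Omega',g}-u_{\Omega',g'}\|_{H^1(\Omega'\cap\{r>\rho\})}\le C\beta .$$
Near $\Gamma_N$, exchanging the shapes has little effect. Indeed,
$$u_{\Omega,g}-u_{\Omega',g}=(w_{\Omega,g}-w_{\Omega',g'})+(w_{\Omega',g'}-w_{\Omega',g}),$$
and similarly for $g'$, so that
$$\|u_{\Omega,g}-u_{\Omega',g}\|_{H^1(\{r\le\rho\})}+\|u_{\Omega,g'}-u_{\Omega',g'}\|_{H^1(\{r\le\rho\})}\le C\beta .$$

Let $u,u'$ be two states defined on a measurable set $E$. By (A3) and Hölder's inequality,
$$\int_E|j(x,u,\nabla u)-j(x,u',\nabla u')|\le C\|u-u'\|_{W^{1,p}(E)}\le C\|u-u'\|^\theta_{H^1(E)},$$
where $\theta=1$ if $p=2$, and $1/p=\theta/2+(1-\theta)/q$ otherwise.

Split the four integrals in (2.3) at $r=\rho$. On $\{r>\rho\}$ pair the terms with the same shape, and on $\{r\le\rho\}$ pair those with the same load. The result is at most $C\beta^\theta$, and we take $\beta=c\delta^{1/\theta}$. ∎

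**THEOREM 2.4.** *Assume* (A1)–(A4). *For every $\delta\in(0,1/2]$ there is $S\subset\mathcal G$ with*
$$\#S\le\exp\big(C\log^{d+1}(1/\delta)\big),\qquad\operatorname{def}(S)\le\delta .$$
*Consequently there are sets $S_N\subset\mathcal G$ of at most $N$ loads, independent of $\tau$, with*
$$\operatorname{def}(S_N)\le\delta_N:=C\exp\big(-c(\log N)^{1/(d+1)}\big).$$
*For almost every $\tau$ with $V(\mathcal G,\tau)<\infty$,*
$$0\le V(\mathcal G,\tau)-V(S_N,\tau)\le C_\tau\delta_N,$$
*where $C_\tau$ may depend on $\mathcal G$ and $\mathcal S_{\rm adm}$. Under the hypotheses of Proposition* 2.1(c), *all cluster points of the minimizers for $S_N$ solve* (1.2).

*Proof.* Apply Lemma 2.3 with $\delta/3$. For each $\Omega$, choose $g_\Omega\in\mathcal G$ with $h(g_\Omega,\Omega)\ge\sup_{\mathcal G}h(\cdot,\Omega)-\delta/3$. From each class that contains a pair $(g_\Omega,\Omega)$, retain one such pair. Let $S$ be the set of retained loads.

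Given $\Omega$, let $(g_{\Omega'},\Omega')$ be the retained pair in the class of $(g_\Omega,\Omega)$. Then
$$h(g_\Omega,\Omega)-h(g_{\Omega'},\Omega)\le h(g_\Omega,\Omega')-h(g_{\Omega'},\Omega')+\delta/3\le2\delta/3.\tag{2.7}$$
Hence $\operatorname{def}(S)\le\delta$. The other statements follow from Proposition 2.1 and, for small $N$, from the boundedness of $h$. ∎

### 2.3. Algorithmic implementation.

The partition never has to be computed. Assume that $V(\mathcal G,\tau)<\infty$, and consider the exchange algorithm with tolerance $\delta\in(0,1/2]$. Its $i$th step is as follows.

1. Choose any $\Omega_i\in\mathcal S_{\rm adm}$ with $h(g_l,\Omega_i)\le\tau$ for all $l<i$.
2. Find $g_i\in\mathcal G$ with $h(g_i,\Omega_i)\ge\sup_{\mathcal G}h(\cdot,\Omega_i)-\delta/3$.
3. Stop if $h(g_i,\Omega_i)\le\tau+2\delta/3$.

**COROLLARY 2.5.** *Under* (A1)–(A4), *the algorithm stops within $\exp(C\log^{d+1}(1/\delta))$ steps. Its last shape satisfies $\sup_{\mathcal G}h(\cdot,\Omega_i)\le\tau+\delta$. If this shape minimizes the volume in step* 1, *then $|\Omega_i|\le V(\mathcal G,\tau)$.*

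*Proof.* Suppose that $(g_i,\Omega_i)$ is in the class of $(g_l,\Omega_l)$ for some $l<i$. The computation (2.7) gives $h(g_i,\Omega_i)\le h(g_l,\Omega_i)+2\delta/3\le\tau+2\delta/3$. So the algorithm stops no later than the first repetition of a class. The other assertions are immediate. ∎

## 3. An approach based on reinforcement.

We now drop (A1) and (A2), and take $f=0$ and $h$ equal to the compliance. For a measurable function $b:D\to[0,1]$, let
$$\mathcal C(g,b)=\sup_{u\in X}\Big\{2\int_{\Gamma_N}g\cdot u-\int_Db\,|e(u)|_A^2\Big\}.$$
The compliance of a shape is $\mathcal C(g,\Omega)=\mathcal C(g,\mathbf 1_\Omega)$, and $\mathcal C(g,1)=\|g\|^2$. The function $\mathcal C$ is nonincreasing in $b$. It is jointly convex in $(g,b)$, being a supremum of linear functions.

### 3.1. Filling the void with a light microstructure.

We use the following standard extension property [16]. Let $T$ be a simplex, a cube, or a ball, and let $P$ be a closed simplex, cube, or ball in its interior. Then every $u\in H^1(T\setminus P)^d$ extends to $T$ with
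$$a_T(u,u)\le C\,a_{T\setminus P}(u,u).\tag{3.1}$$
To obtain it, subtract the rigid motion given by Korn's inequality, extend, and add the rigid motion back. The constant is invariant under translations and dilations of $(T,P)$.

**LEMMA 3.1.** *There is $\kappa=\kappa(d,A)\ge1$ with the following property. Let $\mathcal G$ be bounded in $L^2(\Gamma_N)^d$, let $O\subset D$ be open, and let $b=1-(1-t)\mathbf 1_O$ with $t\in(0,1]$. Then there are shapes $\Omega_k\supset D\setminus O$ such that*
$$\limsup_{k\to\infty}|\Omega_k\cap O|\le\kappa t|O|,\qquad\limsup_{k\to\infty}\,\sup_{g\in\mathcal G}\mathcal C(g,\Omega_k)\le\sup_{g\in\mathcal G}\mathcal C(g,b).$$

*Proof.* Let $\mathcal E$ consist of the vectors $\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$ with $i<j$. There are $c_1,c_2>0$ such that, for all symmetric matrices $\xi$,
$$c_1|\xi|_A^2\le\sum_{\nu\in\mathcal E}(\xi\nu\cdot\nu)^2\le c_2|\xi|_A^2.\tag{3.2}$$
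Put $s=c_2t/(2c_1)$ and $\kappa=d(d+1)c_2/(2c_1)$, so that $\kappa t=d(d+1)s$. If $s\ge1/(d+1)$, then $\Omega_k=D$ works. Assume that $s<1/(d+1)$.

The hyperplanes $kx_i\in\mathbb Z$ and $k(x_i-x_j)\in\mathbb Z$ cut $\mathbb R^d$ into translates of the simplices $k^{-1}\{1>x_{\pi(1)}>\dots>x_{\pi(d)}>0\}$, where $\pi$ is a permutation. From each such open simplex contained in $O$, remove the points whose barycentric coordinates are all at least $s$. What remains of $D$ is a shape $\Omega_k$.

Each of these simplices keeps a fraction $1-(1-(d+1)s)^d\le\kappa t$ of its volume, and they exhaust $O$ as $k\to\infty$. This proves the volume bound. Moreover, if $\ell(x)$ is one of the forms $x_i$ or $x_i-x_j$, no point with $\operatorname{dist}(k\ell(x),\mathbb Z)<s$ has been removed.

Choose $g_k\in\mathcal G$ maximizing $\mathcal C(\cdot,\Omega_k)$ within $1/k$. Let $u_k$ be the corresponding displacement, extended into the holes by (3.1). Then
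$$\|u_k\|^2_{H^1(D)}\le C_s\,a_{\Omega_k}(u_k,u_k)=C_s\int_{\Gamma_N}g_k\cdot u_k,$$
so $(u_k)$ is bounded in $X$. Along a subsequence realizing the upper limit, $u_k\rightharpoonup u$ in $X$ and $g_k\rightharpoonup g$ in $L^2(\Gamma_N)^d$. Also $u_k\to u$ strongly in $L^2(D)^d$ and in $L^2(\Gamma_N)^d$.

Fix $\nu\in\mathcal E$, and choose one of the forms $\ell$ above with $\ell(\nu)=0$. The indicator $\chi_k$ of $\{\operatorname{dist}(k\ell(x),\mathbb Z)<s\}$ is constant in the direction $\nu$ and converges weakly-$*$ to $2s$. Let $\gamma_k=e(u_k)\nu\cdot\nu=\partial_\nu(u_k\cdot\nu)$ and $\gamma=e(u)\nu\cdot\nu$. For $\phi\in C_c^\infty(O)$,
$$\int_O\chi_k\gamma_k\phi=-\int_O\chi_k(u_k\cdot\nu)\,\partial_\nu\phi\longrightarrow2s\int_O\gamma\phi .$$
Using $\gamma_k^2\ge2\gamma_k\phi-\phi^2$ and then letting $\phi\to\gamma$ in $L^2(O)$, we obtain
$$\liminf_k\int_{\Omega_k\cap O}\gamma_k^2\ge\liminf_k\int_O\chi_k\gamma_k^2\ge2s\int_O\gamma^2 .$$
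Summing over $\nu$ and using (3.2) gives $\liminf_k a_{\Omega_k\cap O}(u_k,u_k)\ge t\,a_O(u,u)$. Together with weak lower semicontinuity on $D\setminus O$, this yields
$$\lim_k\mathcal C(g_k,\Omega_k)\le2\int_{\Gamma_N}g\cdot u-\int_Db|e(u)|_A^2=\lim_k\Big(2\int_{\Gamma_N}g_k\cdot u-\int_Db|e(u)|_A^2\Big).$$
The right-hand side is at most $\sup_{\mathcal G}\mathcal C(\cdot,b)$. ∎

### 3.2. Convergence rates for the compliance.

Rescaling the loads, we take $\tau=1$ and write $V(S)=V(S,1)$. A shape *withstands* $S$ if $\mathcal C(g,\Omega)\le1$ for all $g\in S$. We assume that
$$\mathcal G\text{ is bounded in }L^2(\Gamma_N)^d,\qquad\sup_{g\in\mathcal G}\|g\|\le1-\eta\quad\text{for some }\eta\in(0,1).\tag{3.3}$$
The second condition says that $D$ is strictly feasible. If the supremum exceeds $1$, no shape is feasible.

The cost of repairing a shape is
$$\operatorname{rep}(\Omega)=\inf\{|\widetilde\Omega\setminus\Omega|:\ \widetilde\Omega\supset\Omega\text{ is a shape that withstands }\mathcal G\}.$$
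A class is *stable under reinforcement* if every shape containing one of its members is also a member. The class of all shapes is an example. A class defined by a fixed cone condition is in general not.

**THEOREM 3.2.** *Assume* (3.3). *In each of the following cases, every shape $\Omega$ that withstands $S$ satisfies $\operatorname{rep}(\Omega)\le\delta$.*

(a) *$S$ is any nonempty set of loads, and $\delta=\kappa|D|\Delta/\eta$, where $\Delta=\sup_{g\in\mathcal G}\inf_{g'\in\operatorname{conv}S}\|g-g'\|$.*

(b) *$\mathcal G$ spans a space of dimension $n\ge2$, $S$ is a suitable subset of $\mathcal G$ with $\#S\le N$, and $\delta=C_n\kappa|D|\eta^{-1}N^{-2/(n-1)}$.*

(c) *$\delta\in(0,1/2]$ is given, and $S$ is a suitable subset of $\mathcal G$ with*
$$\log\#S\le C\delta^{1-d}\log^{d+1}\frac1{\eta\delta},$$
*where $C$ depends only on $D,\Gamma_D,\Gamma_N,A$.*

*In each case, $V(\mathcal G)\le V(S)+\delta$ for every class stable under reinforcement.*

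*Proof.* (a) The argument adapts Robinson's convex error bound [17] to a relaxed design. If $\Delta\ge\eta$, take $\widetilde\Omega=D$. Otherwise choose $t\le1$ and $\Delta'$ with $\Delta<\Delta'<\eta t$. Set
$$O=D\setminus\overline\Omega,\qquad b_0=1-\mathbf 1_O\ge\mathbf 1_\Omega,\qquad b=(1-t)b_0+t.$$
Given $g\in\mathcal G$, choose $g'\in\operatorname{conv}S$ with $\|g-g'\|\le\Delta'$. By convexity, $\mathcal C(g',b_0)\le1$. Write $g=(1-t)g'+tg''$ with $g''=g+(t^{-1}-1)(g-g')$. Joint convexity gives
$$\mathcal C(g,b)\le(1-t)\,\mathcal C(g',b_0)+t\|g''\|^2\le1-t+t(1-\eta+\Delta'/t)^2<1.$$
This bound does not depend on $g$. Since $|\partial\Omega|=0$, Lemma 3.1 gives $\operatorname{rep}(\Omega)\le\kappa t|D|$. Now let $t\downarrow\Delta/\eta$.

(b) By [7, 10], a compact convex subset of the Euclidean unit ball of $\mathbb R^n$ is within Hausdorff distance $C_nM^{-2/(n-1)}$ of the convex hull of $M$ of its points, for every $M\ge1$. Apply this to the closure of $\operatorname{conv}\mathcal G$, in the norm $\|\cdot\|$, and perturb the points into $\operatorname{conv}\mathcal G$. Each of them is a convex combination of $n+1$ loads of $\mathcal G$. Thus $N$ loads achieve $\Delta\le C_nN^{-2/(n-1)}$, with a larger $C_n$, and (a) applies.

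(c) Let $\rho,t\in(0,1]$ and $\beta\in(0,1/2]$. By Lemma 2.2, $\mathcal G$ can be partitioned into at most $\exp(C\rho^{1-d}\log^{d+1}(1/\beta))$ classes on which
$$\|v_g-v_{g'}\|_{H^1(\{r\ge2\rho\})}\le\beta,\qquad\big|\|g\|-\|g'\|\big|\le\beta .$$
Let $S$ contain one load from each class, and let $\Omega$ withstand $S$. Define $b_0$ and $b$ as in (a), now with
$$O=\{r>2\rho\}\setminus\overline\Omega .$$
That is, we first fill the layer $\{r\le2\rho\}$ with solid material. For $g'\in S$, convexity gives
$$\mathcal C(g',b)\le1-t+t(1-\eta)^2\le1-t\eta.$$

The difference $Y(g)=\mathcal C(g,b)-\|g\|^2$ is a nonnegative quadratic form. Young's inequality, applied to $\int_{\Gamma_N}g\cdot u=a_D(v_g,u)$, shows that $\mathcal C(g,b)\le\int_Db^{-1}|e(v_g)|_A^2$. Hence
$$Y(g)\le t^{-1}a_O(v_g,v_g).$$
Now $\mathcal C(g,b)^{1/2}$ is the Euclidean length of the vector $(\|g\|,Y(g)^{1/2})$, and $Y^{1/2}$ is a seminorm. If $g'\in S$ is in the class of $g$, it follows that
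$$\mathcal C(g,b)^{1/2}\le\mathcal C(g',b)^{1/2}+\beta+Y(g-g')^{1/2}\le1-\tfrac12t\eta+C\beta t^{-1/2}.$$
With $\beta=c\eta t^{3/2}$, this is at most $1-t\eta/4$. Lemma 3.1 and (2.1) then give
$$\operatorname{rep}(\Omega)\le2\Lambda\rho+\kappa t|D|.$$
It remains to take $\rho=\min\{1,\delta/(4\Lambda)\}$ and $t=\min\{1,\delta/(2\kappa|D|)\}$.

Finally, in a class stable under reinforcement, the repaired shapes are admissible. This gives the bound on $V(\mathcal G)$. ∎

For a class stable under reinforcement and for large $N$, part (c) provides $S_N\subset\mathcal G$ with $\#S_N\le N$ and
$$0\le V(\mathcal G)-V(S_N)\le\delta_N:=C_\eta\,\frac{(\log\log N)^{(d+1)/(d-1)}}{(\log N)^{1/(d-1)}}.\tag{3.4}$$

Minimizers need not exist in such a class, but the shapes converge in the following sense. Let $\Omega_N$ be $\varepsilon_N$-optimal for $S_N$, with $0<\varepsilon_N\to0$. Adding a volume at most $\delta_N+\varepsilon_N$ turns $\Omega_N$ into a shape that withstands all of $\mathcal G$ and is $(\delta_N+2\varepsilon_N)$-optimal for (1.2). Since $\mathcal C(g,\cdot)$ is lower semicontinuous in $L^1$, every admissible $L^1$ cluster point of $(\Omega_N)$ solves (1.2).

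*Remark.* Part (a) can be applied with the two sets of loads exchanged. Let $\mathcal G^*\supset\mathcal G$ satisfy (3.3). In a class stable under reinforcement,
$$0\le V(\mathcal G^*)-V(\mathcal G)\le\kappa|D|\eta^{-1}\mathrm d_{\rm H}(\mathcal G^*,\mathcal G),$$
with the Hausdorff distance taken in the norm $\|\cdot\|$. Circumscribed polytopes thus give conservative designs whose optimal volumes converge linearly in this distance.

## 4. Lower bounds.

In this section $f=0$ and $h$ is the compliance. Both constructions rest on one counting estimate.

**LEMMA 4.1.** *Let $\gamma\in(0,1)$ and $p_\gamma=e^{-2/\gamma}$, and let $m,k$ be integers with $1\le m\le p_\gamma k$. Let $c\in[0,1]^k$ satisfy $\sum_ic_i\le m$. If $J$ is a uniformly random $m$-element subset of $\{1,\dots,k\}$, then*
$$\mathbb P\Big(\sum_{i\in J}c_i>\gamma m\Big)\le e^{-m}.$$

*Proof.* Put $\lambda=2/\gamma$. We have $e^{\lambda c_i}\le1+e^\lambda c_i$, and $\mathbb P(T\subset J)\le p_\gamma^{\#T}$ for every set $T$. Expanding the product below gives
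$$\mathbb E\,e^{\lambda\sum_{i\in J}c_i}\le\mathbb E\prod_i\big(1+e^\lambda c_i\mathbf 1_{i\in J}\big)\le\prod_i(1+c_i)\le e^m.$$
Markov's inequality concludes the proof. ∎

### 4.1. Optimality of the exponent for the compliance.

**THEOREM 4.2.** *Suppose that $D$ contains an open cube with one face in $\Gamma_N$, and let $\eta\in(0,1)$. There are $c,C>0$ with the following property. For every $N\ge2$, there are a convex polytope $\mathcal G$ of dimension at most $C\log N$ satisfying* (3.3) *and a class stable under reinforcement such that*
$$V(\mathcal G)-V(S)\ge c(\log N)^{-1/(d-1)}\qquad\text{for every }S\subset\mathcal G\text{ with }\#S\le N.$$

*Proof.* Choose coordinates in which the cube is $\ell_0Q$, with $Q=(0,1)^{d-1}\times(-1,0)$, and its face in $\Gamma_N$ is $\ell_0F$, with $F$ the upper face of $Q$. Fix a nonzero $\phi\in C_c^\infty(F)^d$ that is orthogonal to the rigid motions. For $\omega$ equal to $Q$, or to $Q$ minus a closed interior cube, let
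$$\mathsf c(\omega)=\sup_{u\in H^1(\omega)^d}\Big\{2\int_F\phi\cdot u-a_\omega(u,u)\Big\}.$$
This is positive, and finite by Korn's inequality. Normalize $\phi$ so that $\mathsf c(Q)=1$.

Choose a smooth field $w$ on $\overline Q$ that vanishes near $\partial Q\setminus F$ and satisfies $\int_F\phi\cdot w=2(1-\eta)^{-2}$. Then choose a closed cube $P\subset Q$ so large that $a_{Q\setminus P}(w,w)\le1$. Set
$$W=\sup_Q|e(w)|_A,\qquad \mathsf c_P=\mathsf c(Q\setminus P)\ge1,\qquad\gamma=\eta/\mathsf c_P.$$

Place $k=n^{d-1}$ disjoint cubes of side $\ell=\ell_0/n$ along the face. Here $n$ is the least integer for which $m=\lfloor p_\gamma k\rfloor>\log N$, so that $k\le C\log N$. Let $\phi_i,w_i,P_i$ be the copies of $\phi,w,P$ in the $i$th cube, obtained by rescaling the space variable. Define $\alpha>0$ by $\alpha^2\ell^dm=(1-\eta)^2$, and let
$$\mathcal G=\Big\{\alpha\sum_ic_i\phi_i:\ c\in[0,1]^k,\ \sum_ic_i\le m\Big\},\qquad\Omega_J=D\setminus\bigcup_{i\in J}P_i\quad(\#J=m).$$
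The admissible shapes are those that contain some $\Omega_J$. All the $\Omega_J$ have the same volume $V_0$.

Discard the energy outside the $k$ cubes and maximize in each cube separately. For $g\in\mathcal G$ this gives $\|g\|\le1-\eta$ and
$$\mathcal C(g,\Omega_J)\le\alpha^2\ell^d\sum_ic_i^2(1+\mathsf c_P\mathbf 1_{i\in J})\le(1-\eta)^2\Big(1+\frac{\mathsf c_P}m\sum_{i\in J}c_i\Big).$$
The right-hand side is at most $1$ when $\sum_{i\in J}c_i\le\gamma m$. Since $Ne^{-m}<1$, Lemma 4.1 shows that any $N$ loads of $\mathcal G$ are withstood by some $\Omega_J$. Thus $V(S)=V_0$.

Now let $\widetilde\Omega\supset\Omega_J$. Testing the load $g_J=\alpha\sum_{i\in J}\phi_i$ with the field $u=\alpha\ell\sum_{i\in J}w_i\in X$, we find
$$\mathcal C(g_J,\widetilde\Omega)\ge4-1-\frac{W^2|\widetilde\Omega\setminus\Omega_J|}{m\ell^d}.\tag{4.1}$$
If $\widetilde\Omega$ withstands $\mathcal G$, then $|\widetilde\Omega|\ge V_0+2m\ell^d/W^2$. Finally,
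$$m\ell^d\ge\tfrac12p_\gamma\ell_0^{d-1}\ell\ge c(\log N)^{-1/(d-1)}.\qquad∎$$

The bound (3.4) is therefore optimal up to a power of $\log\log N$.

The construction also shows that (A1) cannot be removed from Theorem 2.4. By (3.1), the finite class $\{\Omega_J\}$ satisfies (A2) with a constant independent of $N$. By (4.1), every set of $N$ scenarios has defect at least $2$ on this class. Without (A1), a fixed accuracy in the constraint can thus require a number of scenarios that is exponential in the dimension of $\mathcal G$.

### 4.2. No polynomial bound under (A1).

**THEOREM 4.3.** *Let $d\ge3$ and $D=(0,1)^d$. Let $\Gamma_D$ be the open face $\{x_d=0\}$ and $\Gamma_N=\partial D\setminus\overline{\Gamma_D}$. For every small $\delta>0$, there are a set $\mathcal G$ and a class $\mathcal S_{\rm adm}$ satisfying* (A1)–(A4), *with constants independent of $\delta$, such that $\operatorname{def}(S)\le\delta$ implies*
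$$\#S\ge\exp\big(c\log^{d-1}(1/\delta)\big).$$

*Proof.* Let $n$ be large, and let $y_1,\dots,y_k$, with $k=n^{d-1}$, be the points of the grid $\{\frac14+\frac l{2n}:1\le l\le n\}^{d-1}$. For $I\subset\{1,\dots,k\}$, let $P_I(x')$ be the polynomial of degree less than $n$ in each variable with $P_I(y_i)=\mathbf 1_{i\in I}$.

Denote by $|\cdot|_1$ the sum of the moduli of the coefficients of a polynomial. The one-dimensional Lagrange denominators are at least $(n-1)!/(4n)^{n-1}\ge C^{-n}$, so $|P_I|_1\le C^n$.

The system $\operatorname{div}Ae(z)=0$ can be written as $\partial_d^2z=L_1\partial_dz+L_2z$, where $L_i$ is a homogeneous constant-coefficient operator of order $i$ in $x'$. Its solution with $z=0$ and $\partial_dz=P_I\mathbf e_d$ on $\{x_d=0\}$ is
$$z=\sum_l\frac{x_d^l}{l!}\,z_l(x'),\qquad z_0=0,\quad z_1=P_I\mathbf e_d,\quad z_{l+2}=L_1z_{l+1}+L_2z_l .$$
The sum is finite because the degrees decrease. A derivative in $x'$ multiplies $|\cdot|_1$ by at most $n$, so $|z_l|_1\le(Cn)^{l-1}|P_I|_1$ and $|z|_1\le C^n$.

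Hence there is a constant $\Theta>1$ such that $z^I=\Theta^{-n}z$ satisfies $\|z^I\|_{C^2(\overline D)}\le1$ and $a_D(z^I,z^I)\le1$. Let $g_I$ be the traction of $z^I$ on $\Gamma_N$. Then
$$v_{g_I}=z^I,\qquad\|g_I\|\le1,\qquad e(z^I)(y_i,0)=\Theta^{-n}\mathbf 1_{i\in I}\,\mathbf e_d\otimes\mathbf e_d .$$

Let $B_i$ be the closed ball of radius $\varrho=\Theta^{-2n}$ centered at $(y_i,3\varrho)$. Put $\omega_J=\bigcup_{i\in J}B_i$ and $\Omega_J=D\setminus\omega_J$. For large $n$, the doubled balls are disjoint and lie in $D$. The shapes $\Omega_J$ then satisfy (A1) with $R=1/8$, and (A2) by (3.1). With $\sigma=\Theta^{-2n}|B_1|\,|\mathbf e_d\otimes\mathbf e_d|_A^2$, the $C^2$ bound gives
$$a_{\omega_J}(z^I,z^I)=\sigma\big(\#(I\cap J)+O(\Theta^{-n}\#J)\big).\tag{4.2}$$

Substituting $u=v_g+w$ in the definition of the compliance, we get
$$\mathcal C(g,\Omega_J)-\|g\|^2=a_{\omega_J}(v_g,v_g)+\sup_{w\in X}\big\{2a_{\omega_J}(v_g,w)-a_{\Omega_J}(w,w)\big\}.$$
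The functional being maximized depends only on $w|_{\Omega_J}$, so we may assume that $w$ is extended by (3.1). Thus there is a constant $K_0\ge1$ such that
$$a_{\omega_J}(v_g,v_g)\le\mathcal C(g,\Omega_J)-\|g\|^2\le K_0\,a_{\omega_J}(v_g,v_g).\tag{4.3}$$

Take $\gamma=1/(4K_0)$ and $m=\lfloor p_\gamma k\rfloor$. By Lemma 4.1, a maximal family of $m$-element sets whose pairwise intersections have at most $\gamma m$ elements has at least $e^m$ members. By the pigeonhole principle, it contains a subfamily $\mathcal F$ with $\#\mathcal F\ge e^m/\lceil1/\sigma\rceil$ on which $\|g_I\|^2$ varies by at most $\sigma$.

Let $\mathcal G=\{g_I:I\in\mathcal F\}$ and $\mathcal S_{\rm adm}=\{\Omega_I:I\in\mathcal F\}$. For distinct $I,J\in\mathcal F$ and large $n$, (4.2) and (4.3) give
$$\mathcal C(g_J,\Omega_J)-\mathcal C(g_I,\Omega_J)\ge\sigma\big(\tfrac34m-o(m)-1\big)>\sigma .$$
Therefore $\operatorname{def}(S)\le\sigma$ forces $S=\mathcal G$.

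Since $\log(1/\sigma)=(2d+2)n\log\Theta+O(1)$ and $d\ge3$, we have $\log\#\mathcal G\ge m-Cn\ge cn^{d-1}$. We conclude by taking the largest $n$ for which $\sigma\ge\delta$. ∎

## 5. Conclusions and perspectives.

Under (A1)–(A4), the number of scenarios needed for accuracy $\delta$ does not depend on the dimension of the load set. In three space dimensions, its worst-case value lies between $\exp(c\log^2(1/\delta))$ and $\exp(C\log^4(1/\delta))$. For the compliance without a protected layer, the worst-case error in the optimal volume, over load sets satisfying (3.3) and classes stable under reinforcement, is $(\log N)^{-1/(d-1)+o(1)}$ when $\Gamma_N$ has a flat piece.

Three questions remain open. The first is the exact power of the logarithm in Theorem 2.4. The second concerns Theorem 4.2, whose admissible class is built for the purpose: we do not know whether the optimal volume converges equally slowly in the class of all shapes. The third is whether reinforcement extends to stress constraints, for which adding material need not improve the design.
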